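\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\ve}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\DKL}{D_{\mathrm{KL}}}

\title{Locally Private Hypothesis Selection, Simplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short, self-contained proofs for the work of Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang on locally private hypothesis selection.
Their main theorem bounds, from above and below, the number of adversarial comparisons needed to find an approximate maximum of $k$ items in $t$ rounds.
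It leads to a private selection protocol with $\tilde O(k)$ samples and $O(\log\log k)$ rounds.

We prove the upper bound with one symmetry argument, and the lower bound with one coupling and a union bound.
The resulting bounds match: the answer is $\Theta(k^{1+1/(2^t-1)})$, with constants independent of $t$.
The same symmetry argument gives the optimal $O(k)$-sample private protocol.
Our lower bound is for adaptive comparators.
The original paper also asserts it for non-adaptive ones; we prove this for $t\le2$ and show that it is false for every fixed $t\ge3$.
\end{abstract}

\section{Introduction}

A statistician often has several candidate models and must use data to choose among them.
In \emph{hypothesis selection}, the candidates are $k$ known distributions, and the task is to choose one which is nearly the closest to the distribution of the data.
Classically, $O(\log k)$ samples are enough, because the same samples can be used to test every pair of candidates~\cite{DL01}.

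Under \emph{local differential privacy} (LDP), each sample belongs to a user who releases only a noisy message, and samples can no longer be reused freely.
The cost of a protocol is then governed by how many tests it makes, and by how many rounds it needs to make them.
Gopi, Kamath, Kulkarni, Nikolov, Wu, and Zhang~\cite{GKK} studied this trade-off through maximum selection with adversarial comparators.
Their algorithm is built in several steps, and their lower bound is a delicate induction on the number of rounds.
Can both sides of the trade-off be seen directly?

\subsection{Results, Techniques, and Discussion}

We begin with the two problems. Throughout, $k\ge2$ and $\alpha,\ve\in(0,1]$.

\begin{definition}
In \emph{hypothesis selection}, we know distributions $q_1,\dots,q_k$, and users hold i.i.d.\ samples from an unknown $p$.
Let $\beta=\min_i\dtv(p,q_i)$.
An output $q_w$ achieves \emph{factor $c$} if $\dtv(p,q_w)\le c\beta+\alpha$.

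In \emph{maximum selection}, items $1,\dots,k$ have unknown values $x_1,\dots,x_k$.
A query is a pair of items, and a comparator names its winner.
The larger item wins if the values differ by more than $1$, and otherwise the comparator chooses.
An item $w$ is a \emph{$\tau$-approximation} if $x_w\ge\max_ix_i-\tau$.
\end{definition}

A $t$-round algorithm submits its queries in $t$ batches.
A \emph{non-adaptive} comparator fixes a winner for each pair beforehand, while an \emph{adaptive} one may use the history of the interaction.
The algorithms of~\cite{GKK} are guaranteed to work against adaptive comparators.
Their main theorem~\cite[Theorem 1.6]{GKK} is the following, with an extra factor $t$ in the upper bound and $3^{-t}$ in the lower bound.

\begin{theorem}[Main theorem]\label{thm:main}
Let $t\ge1$ and $\eta=1/(2^t-1)$. Against adaptive comparators:
\begin{enumerate}
\item[(a)] Some $t$-round algorithm finds a $3$-approximation with probability at least $9/10$ using $O(k^{1+\eta})$ queries. The constant is absolute.
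\item[(b)] For any $\tau>0$, every $t$-round algorithm which finds a $\tau$-approximation with probability at least $2/3$ uses at least $k^{1+\eta}/96$ queries.
\end{enumerate}
\end{theorem}

For (a), we run a knockout tournament, and in each round we excuse a few random groups from playing and send them to the final.
By symmetry, some excused item is probably better than all the opponents of the maximum, so eliminating the maximum does little harm.
This replaces three steps of~\cite{GKK}: an inductive $2t$-approximation, a count of its finalists, and a case analysis on the density of near-maximal items.

The larger saving is in (b).
As in~\cite{GKK}, we hide the maximum in a chain of nested random sets, but we let the comparator consult only the first $i$ sets in round $i$.
We then analyze a dummy run in which \emph{no maximum has been planted}.
In that run the later sets are exactly uniform given the past, so one union bound suffices.
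There is no two-round base case, variance estimate, conditioning on good events, or resampling of a smaller instance, and $k$ need not be large in terms of $t$.

The argument for (a) also gives the private protocols.

\begin{theorem}\label{thm:ldp}
Sequentially interactive $\ve$-LDP protocols achieve factor $9$, with probability at least $9/10$, using either
\begin{enumerate}
\item[(a)] $t$ rounds and $O(k^{1+1/(2^t-1)}\log k/(\alpha^2\ve^2))$ samples, for any $t\ge1$; or
\item[(b)] $O(\log\log k)$ rounds and $O(k/(\alpha^2\ve^2))$ samples.
\end{enumerate}
\end{theorem}

This contains~\cite[Corollaries 1.5, 5.10, and 5.13]{GKK}, which give factor about $27$ and, in $O(\log\log k)$ rounds, use $O(k\log k\log\log k/(\alpha^2\ve^2))$ samples.
Part (b) was first proved by Pour, Ashtiani, and Asoodeh~\cite{PAA}, who chain two different boosted tournaments before a final selection step and also treat small failure probabilities.
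Here it needs only a different choice of group sizes.

In the body of~\cite{GKK} (Theorems 5.15 and 5.16), the lower bound is asserted even for non-adaptive comparators.
We prove this form only for $t\le2$, because it is false for every fixed $t\ge3$ and $\tau\ge2$.

\begin{theorem}\label{thm:nonadaptive}
Against non-adaptive comparators, Theorem~\ref{thm:main}(b) holds for $t\le2$.
However, some $3$-round algorithm finds a $2$-approximation with probability at least $19/20$ using $O(k\log^2k)$ queries.
\end{theorem}

These three theorems are proved in Section~\ref{sec:comp}.
The introduction of~\cite{GKK} states two further theorems, an $\Omega(k)$ sample lower bound and a non-interactive protocol.
They are independent of the main theorem, and we give brief direct proofs in Sections~\ref{sec:lb} and~\ref{sec:ni}.

\subsection{Related Work}

Comparisons in rounds, and tournaments whose group sizes square in each round, go back to Valiant~\cite{Val}.
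Adversarial comparators were introduced by Ajtai, Feldman, Hassidim, and Nelson~\cite{AFHN}; see Acharya et al.~\cite{AFJOS} for their use in hypothesis selection.
Protecting a tournament with a random sample is an idea which~\cite{GKK} take from Daskalakis and Kamath~\cite{DK}.
The modified knockout algorithm of~\cite{AFJOS} saves a sample in every round, and our algorithm can be viewed as that one with Valiant's groups in place of pairs.
From~\cite{PAA} we take two ideas: only a few tests need to be accurate, and finishing with the estimator of Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS} improves the factor to $9$.

Our three-round algorithm follows the sample-and-filter pattern of randomized parallel selection~\cite{Rei}.
It combines the folklore greedy dominating set of a tournament with the union bound behind Occam's razor~\cite{BEHW}.

The sample lower bound is obtained in~\cite{GKK} by citing Duchi and Rogers~\cite{DR}, who build on Braverman et al.~\cite{BGMNW}.
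Our proof uses the product structure of transcripts, as those works do, together with the hard instance of~\cite{Ull} and Bessel's inequality as in~\cite{ACST}.

In other directions, Trevisan~\cite{Tre} studies sorting in rounds with adversarial comparators, and Kamath, Pour, Regehr, and Woodruff~\cite{KPRW} give a non-interactive protocol for general hypothesis selection with $\tilde O(k^{3/2})$ samples.

\section{Preliminaries}

We write $\dtv(p,q)=\max_A|p(A)-q(A)|$, and use Pinsker's inequality $\DKL(p\|q)\ge2\dtv(p,q)^2$.

In a local protocol, each message is a randomized function of its sender's sample, the earlier messages, and public coins.
The protocol is \emph{$\ve$-LDP} if changing one sample changes the probability of any set of transcripts by a factor of at most $e^\ve$.
It is \emph{sequentially interactive} if each user speaks at most once, and \emph{non-interactive} if there is a single round.

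An algorithm \emph{uses $m$ queries} if it never asks more than $m$, whatever answers it receives.
It does not matter whether adaptive comparators must answer a repeated pair consistently.
Our upper bound does not assume so, and if they must, then in the lower bound we may assume that no pair is repeated.

We need three standard facts, which we prove for completeness. Theorem~\ref{thm:main} uses only the first.

\begin{lemma}[Round-robin~\cite{Lan}]\label{lem:king}
Compare all pairs in a set, and let $w$ be an item with the most wins.
Every other item $y$ of the set loses to $w$ or to an item that loses to $w$.
Hence $x_w\ge x_y-2$.
\end{lemma}
\begin{proof}
Otherwise $y$ beats $w$ and everything that $w$ beats, so $y$ has more wins.
\end{proof}

\begin{lemma}[Randomized response~\cite{War}]\label{lem:rr}
Let $|f|\le L$, where $L\ge1$.
A non-interactive $\ve$-LDP protocol with $O(L^2\log(2/\delta)/(\alpha^2\ve^2))$ users estimates $\E_pf$ within $\alpha$, with probability at least $1-\delta$.
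\end{lemma}
\begin{proof}
Let $c=\tanh(\ve/2)=\Theta(\ve)$.
A user holding $X$ sends a random sign with mean $cf(X)/L$.
This is private since $(1+c)/(1-c)=e^\ve$.
Multiply the average sign by $L/c$ and apply Hoeffding's inequality.
\end{proof}

\begin{lemma}[Minimum distance estimate~\cite{MS}]\label{lem:mde}
Given $g$ hypotheses, a non-interactive $\ve$-LDP protocol with $O(g^2\log(2g/\delta)/(\alpha^2\ve^2))$ users selects one of them, $q_w$, such that $\dtv(p,q_w)\le3\min_a\dtv(p,q_a)+2\alpha$ with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
For each pair, choose a set $A_{ab}=A_{ba}$ attaining $\dtv(q_a,q_b)$.
By Lemma~\ref{lem:rr}, with probability $1-\delta$ we obtain estimates $\hat p(A_{ab})$ which are all accurate within $\alpha$.
Let $w$ minimize $s_a=\max_{b\ne a}|q_a(A_{ab})-\hat p(A_{ab})|$.
For any $a\ne w$,
\[
\dtv(q_w,q_a)\le s_w+s_a\le2s_a\le2\dtv(p,q_a)+2\alpha .
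\]
The triangle inequality finishes the proof.
\end{proof}

\section{Selection via Adversarial Comparators}\label{sec:comp}

We prove the two halves of the main theorem in Sections~\ref{sec:ub} and~\ref{sec:clb}.
Section~\ref{sec:private} gives the private protocols, and Section~\ref{sec:na} treats non-adaptive comparators.

\subsection{An Algorithm with $t$ Rounds}\label{sec:ub}

Algorithm~\ref{alg:sieve} reduces the input to a small \emph{reserve} $R$.
A \emph{match} is any procedure which promotes at most one member of a group.
Items which play in the same match are \emph{opponents}.

\begin{algorithm}[ht]
\caption{Knockout with a Reserve}\label{alg:sieve}
\hspace*{\algorithmicindent}\textbf{Input:} A set $S_1$ of $k$ items, integers $g_1,\dots,g_t\ge2$ with $g_1\cdots g_t\ge k$\\
\hspace*{\algorithmicindent}\textbf{Output:} A set $R$ of items, initially empty
\begin{algorithmic}[1]
\For{stage $i=1,\dots,t$}
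\State Shuffle $S_i$, and cut it into groups of size $g_i$ and a remainder of size less than $g_i$.
\State Move the remainder and the first $20\cdot2^i$ groups (all groups, if there are fewer) to $R$.
\State Play a match in each other group, and let $S_{i+1}$ be the set of promoted items.
\EndFor
\end{algorithmic}
\end{algorithm}

We always have $|S_i|\le k/(g_1\cdots g_{i-1})$.
In particular $|S_t|\le g_t$, so stage $t$ plays no match.
Thus the matches take $t-1$ rounds, and every item either enters $R$ or is eliminated in a match.

\begin{lemma}\label{lem:reserve}
Fix the values and an item $v$.
However the matches are decided, with probability at least $19/20$ every opponent $u$ of $v$ satisfies $x_u\le\max_{y\in R}x_y$.
\end{lemma}
\begin{proof}
Condition on the run before stage $i$ and on the position of $v$ in the $i$th shuffle, and suppose that $v$ plays a match in this stage.
Consider its $g_i-1$ opponents together with the $20\cdot2^ig_i$ members of the reserved groups.
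The best of these items (breaking ties by index) is equally likely to occupy any of their positions.
So it goes to $R$, except with probability less than $2^{-i}/20$.
Now sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In a match, compare all pairs and promote the undefeated item, if there is one.
In round $t$, output the round-robin winner of $R$.
A maximum item $v$ either enters $R$ or loses to an opponent, whose value is then at least $x_v-1$.
By Lemma~\ref{lem:reserve}, with probability at least $19/20$ the reserve contains a $1$-approximation.
By Lemma~\ref{lem:king}, the output is then a $3$-approximation.

Take $r=\lceil k^\eta\rceil$ and $g_i=4r^{2^{i-1}}$.
Then $g_1\cdots g_i=4^ir^{2^i-1}$, which is at least $k$ for $i=t$.
Stage $i$ makes at most $|S_i|g_i\le16kr/4^i$ queries, and the number of items it adds to $R$ is at most
\[
\min\{|S_i|,\,21\cdot2^ig_i\}\le\sqrt{21\cdot2^i|S_i|g_i}=O\big(\sqrt{kr/2^i}\big).
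\]
Both bounds are geometric in $i$.
Hence the matches make $O(kr)$ queries, and the last round makes at most $|R|^2=O(kr)$.
Finally, $kr\le2k^{1+\eta}$.
\end{proof}

\subsection{A Linear-Sample Private Algorithm with $O(\log\log k)$ Rounds}\label{sec:private}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}]
Run Algorithm~\ref{alg:sieve} on the hypotheses, with values $x_a=-\dtv(p,q_a)$.
Decide each match of stage $i$ by Lemma~\ref{lem:mde}, with $\delta=2^{-i}/40$.
In round $t$, apply Lemma~\ref{lem:mde} to $R$, with $\delta=1/40$.
Each application gets fresh users, so the protocol is sequentially interactive and $\ve$-LDP.

Let $q_v$ be a closest hypothesis. It plays at most one match per stage.
With probability at least $1-\frac1{20}-\frac1{40}-\frac1{40}=\frac9{10}$, the event of Lemma~\ref{lem:reserve} holds, all matches of $v$ succeed, and the last round succeeds.
Then $v$ either enters $R$ or is eliminated by an opponent within $3\beta+2\alpha$ of $p$.
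In both cases $R$ contains a hypothesis within $3\beta+2\alpha$ of $p$, and the output is within $9\beta+8\alpha$.
Replacing $\alpha$ by $\alpha/8$ gives factor $9$.

The number of users is $O(1/(\alpha^2\ve^2))$ times
\begin{equation}\label{eq:cost}
\sum_i|S_i|\,g_i\log(2^ig_i)\;+\;|R|^2\log(2|R|),
\end{equation}
where the sum is over the stages which play a match.
Such stages have $2^ig_i\le k$.
With the group sizes of Section~\ref{sec:ub}, \eqref{eq:cost} is therefore $O(k^{1+\eta}\log k)$, proving (a).

For (b), let the groups grow more slowly.
Put $P_1=1$, $g_i=\lfloor P_i^{1/3}\rfloor+1$ and $P_{i+1}=P_ig_i$, and let $t$ be the first index with $P_{t+1}\ge k$.
Since $P_{i+1}\ge\max\{2P_i,P_i^{4/3}\}$, we have $P_i\ge2^{i-1}$ and $t=O(\log\log k)$.
As $|S_i|\le k/P_i$, the $i$th term of the sum is $O(kP_i^{-2/3}\log(2P_i))=O(k2^{-i/2})$.
Also $|R|=O(2^tk^{1/3})=k^{1/3}(\log k)^{O(1)}$.
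So \eqref{eq:cost} is $O(k)$.
\end{proof}

\subsection{A Matching Lower Bound for $t$ Rounds}\label{sec:clb}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Suppose that the algorithm uses $m$ queries.
Let $r=(k/2)^\eta$, $a_i=k/r^{2^i-1}$ and $n_i=\lceil a_i\rceil$, so that
\[
k=n_0\ge n_1\ge\dots\ge n_t=2
\qquad\text{and}\qquad
\frac{a_i}{a_{i-1}^2}=\frac1{kr}.
\]
Let $U_0$ be the set of all items, and let $U_i$ be a uniformly random $n_i$-element subset of $U_{i-1}$.
Let $v$ be a uniformly random one of the two items of $U_t$.
Define \emph{rule $i$} as follows: the item which lies in more of the sets $U_1,\dots,U_i$ wins, and ties go to the smaller index.
We run the algorithm twice, with the same coins.
\begin{itemize}
\item In the \emph{dummy run}, round $i$ is answered by rule $i$.
\item In the \emph{real run}, round $i$ is answered by rule $i$, except that $v$ always wins.
\end{itemize}
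The real run is legal for the input with $x_v=\tau+1$ and all other values $0$.
So it outputs $v$ with probability at least $2/3$.
The dummy run does not depend on which item of $U_t$ is $v$, so it outputs $v$ with probability at most $1/2$.
Hence the runs differ with probability at least $1/6$.

Call a query in round $i$ \emph{revealing} if both its items lie in $U_i$ and at least one lies in $U_t$.
A non-revealing query which involves $v$ has its other item outside $U_i$, so $v$ wins it under rule $i$ anyway.
Thus the runs coincide unless the dummy run makes a revealing query.

In the dummy run, the queries of round $i$ are determined by the coins and $U_0,\dots,U_{i-1}$.
Condition on these.
A query of round $i$ can be revealing only if both its items lie in $U_{i-1}$.
In that case, a given one of them lies in $U_t$ with probability $2/n_{i-1}$, and the other then lies in $U_i$ with probability $(n_i-1)/(n_{i-1}-1)$.
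Since $n_i-1\le a_i$ and $n_{i-1}-1\ge n_{i-1}/2$, the query is revealing with probability at most
\[
2\cdot\frac2{n_{i-1}}\cdot\frac{n_i-1}{n_{i-1}-1}\le\frac{8a_i}{a_{i-1}^2}=\frac8{kr}.
\]
Summing over all queries gives $1/6\le8m/(kr)$.
Therefore $m\ge kr/48\ge k^{1+\eta}/96$.
\end{proof}

\subsection{Non-Adaptive Comparators}\label{sec:na}

The comparator above is adaptive only in that it looks at the number of the current round.
We now show that this is unnecessary for two rounds, and that some adaptivity is necessary for three.

\begin{proof}[Proof of Theorem~\ref{thm:nonadaptive}]
For $t=1$, the comparator of Section~\ref{sec:clb} is already non-adaptive.
For $t=2$, let the real run use rule $2$ in both rounds, with $v$ always winning.
Rules $1$ and $2$ can disagree only on pairs inside $U_1$ which meet $U_2$, and these are revealing in round $1$.
So the runs still coincide unless the dummy run makes a revealing query, and the same bound follows.

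For the algorithm, fix a non-adaptive comparator.
For a set $D$ of items, let $W(D)$ be the set of items outside $D$ which beat every item of $D$.
Put $\ell=\lfloor\log_2k\rfloor+1$ and $s=\lceil\sqrt{k\ln(20k^\ell)}\,\rceil=O(\sqrt k\log k)$.

\emph{Round 1.}
Draw $s$ independent uniform items, and compare all pairs in the resulting set $S$.
Build a set $D$ greedily: while items of $S$ remain, add to $D$ one which beats at least half of the other remaining items, and discard it along with those it beats.
Then $|D|\le\ell$ and $S\cap W(D)=\emptyset$.
Moreover, the last item added to $D$ beats all the earlier ones.

\emph{Round 2.}
Compare every item with every item of $D$, to find $W(D)$.
Give up if $|W(D)|>s$.

\emph{Round 3.}
Output the round-robin winner of $W(D)$, or the last item added to $D$ if $W(D)$ is empty.

This takes $O(s^2+k\ell)=O(k\log^2k)$ queries.
There are at most $k^\ell$ nonempty sets $D'$ of size at most $\ell$, and the sets $W(D')$ are fixed before $S$ is drawn.
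If $|W(D')|>s$, then $S$ misses $W(D')$ with probability at most $e^{-s^2/k}\le1/(20k^\ell)$.
So we give up with probability at most $1/20$.

Otherwise, the output $w$ beats every item of $D$ other than itself.
Each item outside $D\cup W(D)$ loses to an item of $D$, and Lemma~\ref{lem:king} covers the items of $W(D)$.
So $w$ reaches every item by a chain of at most two wins, and is a $2$-approximation.
\end{proof}

For $t=3$, \cite[Theorem 5.16]{GKK} would require $\Omega(k^{8/7})$ queries.
The gap is in the inductive step of~\cite[Lemma 5.17]{GKK}, which disregards later queries that leave a chosen subgraph.
Such queries can reveal the layers of the items inside it.

\begin{remark}
Three rounds also suffice for private selection with factor $9$ and $O(k\log^3k/(\alpha^2\ve^2))$ samples.
Run the algorithm above, deciding each pair when it is first queried by Lemma~\ref{lem:mde}, with $\delta=1/(10k^2)$ and fresh users.
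The outcomes are distributed as if all pairs had been decided in advance, so the comparator is non-adaptive.
With probability at least $9/10$, all these tests succeed and we do not give up.
A chain of at most two wins then gives distance at most $9\beta+8\alpha$, and we rescale $\alpha$.
\end{remark}

\section{A Sample Lower Bound for Locally Private Selection}\label{sec:lb}

Here we prove~\cite[Theorem 1.2]{GKK}, with an explicit range of parameters.
The hypotheses come in pairs of opposite sign, so that the first-order terms of their log-likelihoods cancel.

\begin{theorem}
Let $k\ge4$ and $\alpha\le1/3$.
There are $k$ hypotheses at pairwise distance at least $\alpha$ with the following property.
Any $\ve$-LDP protocol, however interactive, which identifies each of them with probability at least $1/3$ needs $n=\Omega(k/(\alpha^2\ve^2))$ users.
\end{theorem}
\begin{proof}
Let $d=\lfloor k/2\rfloor$.
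For $1\le j\le d$, let $q_{\pm j}$ have density $1\pm2\alpha x_j$ with respect to the uniform distribution $q_0$ on $\{\pm1\}^d$.
These $2d$ hypotheses are at pairwise distance at least $\alpha$.
If $k$ is odd, add a point mass outside the cube.
Let $P_j$ be the law of the transcript, including the output, under $q_j$.

Given the samples, the probability (or density) of a transcript $z$ is a product with one factor per user.
By privacy, each factor changes by a ratio of at most $e^\ve$ as that user's sample varies.
So under $q_0$, the samples $X_1,\dots,X_n$ remain independent given $z$, and each $X_u$ has a conditional density $h_u$, relative to $q_0$, with values in $[e^{-\ve},e^\ve]$.
Put $b_{uj}=\E_0[X_{uj}\mid z]$.
The coordinates are orthonormal with mean zero under $q_0$, so Bessel's inequality gives
\[
\sum_jb_{uj}^2\le\E_{q_0}(h_u-1)^2\le(e^\ve-1)^2\le3\ve^2 .
\]
By conditional independence,
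\[
\frac{dP_{\pm j}}{dP_0}(z)=\E_0\Big[\prod_u(1\pm2\alpha X_{uj})\Bigm|z\Big]=\prod_u(1\pm2\alpha b_{uj}).
\]
Since $-\ln(1-y)\le2y$ for $0\le y\le1/2$, it follows that
\[
\sum_{j=1}^d\big(\DKL(P_0\|P_j)+\DKL(P_0\|P_{-j})\big)=-\E_0\sum_{u,j}\ln(1-4\alpha^2b_{uj}^2)\le24n\alpha^2\ve^2 .
\]
Under $P_0$, the $2d$ hypotheses are output with average probability at most $1/(2d)\le1/4$.
So the average of $\dtv(P_0,P_{\pm j})$ is at least $1/3-1/4=1/12$.
By Pinsker's inequality and concavity, $1/12\le\sqrt{6n\alpha^2\ve^2/d}$.
\end{proof}

\section{A Non-Interactive Algorithm}\label{sec:ni}

Finally, we prove~\cite[Theorem 1.3]{GKK}.
We keep their noisy log-likelihood test, and replace their flattening lemma by mixing with the average hypothesis.

\begin{theorem}
Suppose that $\beta\le\alpha^2/(32\ln(2k))$.
A non-interactive $\ve$-LDP protocol with $O(k\log^3k/(\alpha^4\ve^2))$ users finds $q_w$ with $\dtv(p,q_w)\le\alpha$, with probability at least $1-1/k^2$.
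\end{theorem}
\begin{proof}
Let $\mu=\frac1k\sum_iq_i$, $\tilde q_i=(q_i+\mu)/2$ and $f_i=\ln(d\tilde q_i/d\mu)$.
We may take $0\le dq_i/d\mu\le k$ everywhere, so $|f_i|\le L=\ln(2k)$.
Put $F_i(p)=(\E_pf_i+\E_\mu f_i)/2$.
Use Lemma~\ref{lem:rr} to estimate each $F_i(p)$ within $\alpha^2/32$, with $\delta=k^{-3}$, and let $w$ have the largest estimate.

Let $q_v$ be a closest hypothesis.
Since $|F_i(p)-F_i(q_v)|\le L\beta\le\alpha^2/32$, with probability at least $1-1/k^2$ every estimate is within $\alpha^2/16$ of $F_i(q_v)$.
Then
\[
\frac{\alpha^2}8\ge F_v(q_v)-F_w(q_v)=\DKL(\tilde q_v\|\tilde q_w)\ge\frac12\dtv(q_v,q_w)^2,
\]
and so $\dtv(p,q_w)\le\beta+\alpha/2\le\alpha$.
\end{proof}

\begin{thebibliography}{KPRW25}

\bibitem[ACST20]{ACST}
J.~Acharya, C.~L. Canonne, Z.~Sun, and H.~Tyagi.
Unified lower bounds for interactive high-dimensional estimation under information constraints.
arXiv:2010.06562, 2020.

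\bibitem[AFHN09]{AFHN}
M.~Ajtai, V.~Feldman, A.~Hassidim, and J.~Nelson.
Sorting and selection with imprecise comparisons.
In \emph{ICALP}, 2009.

\bibitem[AFJ+18]{AFJOS}
J.~Acharya, M.~Falahatgar, A.~Jafarpour, A.~Orlitsky, and A.~T. Suresh.
Maximum selection and sorting with adversarial comparators.
\emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem[BEHW87]{BEHW}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth.
Occam's razor.
\emph{Information Processing Letters}, 24, 1987.

\bibitem[BGM+16]{BGMNW}
M.~Braverman, A.~Garg, T.~Ma, H.~L. Nguyen, and D.~P. Woodruff.
Communication lower bounds for statistical estimation problems via a distributed data processing inequality.
In \emph{STOC}, 2016.

\bibitem[DK14]{DK}
C.~Daskalakis and G.~Kamath.
Faster and sample near-optimal algorithms for proper learning mixtures of Gaussians.
In \emph{COLT}, 2014.

\bibitem[DL01]{DL01}
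L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}.
Springer, 2001.

\bibitem[DR19]{DR}
J.~Duchi and R.~Rogers.
Lower bounds for locally private estimation via communication complexity.
In \emph{COLT}, 2019.

\bibitem[GKK+20]{GKK}
S.~Gopi, G.~Kamath, J.~Kulkarni, A.~Nikolov, Z.~S. Wu, and H.~Zhang.
Locally private hypothesis selection.
In \emph{COLT}, 2020.
Statement numbers refer to arXiv:2002.09465.

\bibitem[KPRW25]{KPRW}
G.~Kamath, A.~F. Pour, M.~Regehr, and D.~P. Woodruff.
Query-efficient locally private hypothesis selection via the Scheff\'e graph.
In \emph{NeurIPS}, 2025. arXiv:2509.16180.

\bibitem[Lan53]{Lan}
H.~G. Landau.
On dominance relations and the structure of animal societies III.
\emph{Bulletin of Mathematical Biophysics}, 15, 1953.

\bibitem[MS08]{MS}
S.~Mahalanabis and D.~\v{S}tefankovi\v{c}.
Density estimation in linear time.
In \emph{COLT}, 2008.

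\bibitem[PAA24]{PAA}
A.~F. Pour, H.~Ashtiani, and S.~Asoodeh.
Sample-optimal locally private hypothesis selection and the provable benefits of interactivity.
In \emph{COLT}, 2024. arXiv:2312.05645.

\bibitem[Rei85]{Rei}
R.~Reischuk.
Probabilistic parallel algorithms for sorting and selection.
\emph{SIAM Journal on Computing}, 14, 1985.

\bibitem[Tre23]{Tre}
C.~Trevisan.
Sorting and selection in rounds with adversarial comparisons.
arXiv:2310.09483, 2023.

\bibitem[Ull18]{Ull}
J.~Ullman.
Tight lower bounds for locally differentially private selection.
arXiv:1802.02638, 2018.

\bibitem[Val75]{Val}
L.~G. Valiant.
Parallelism in comparison problems.
\emph{SIAM Journal on Computing}, 4, 1975.

\bibitem[War65]{War}
S.~L. Warner.
Randomized response: A survey technique for eliminating evasive answer bias.
\emph{Journal of the American Statistical Association}, 60, 1965.

\end{thebibliography}
\end{document}
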